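# On the Length of Trades: Threshold Functions, Weighted Games, and Comparative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function fails to be a threshold function exactly when it admits a *trade*: a list of true points and an equally long list of false points with the same sum. How long can the shortest trade of an $n$-variable function be? The question comes from threshold logic and weighted voting, where the known lower bound is linear in $n$ and the known upper bound is about $n^{n/2}$. Trades generalize the XOR argument that Abel et al. used to find tasks that no Markov reward expresses. We prove that the answer is $n^{(1/2+o(1))n}$, even for monotone functions. We then prove the same estimate for the length of the cancellation axioms of comparative probability, and for the certificates that a voting game is not roughly weighted. We close with an explicit example.

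## 1 Introduction

When a task cannot be expressed by adding up rewards, how long must the explanation be? For the XOR task of Abel et al. [1], it is very short. Two acceptable policies, taken together, use the same actions in the same states as two unacceptable policies. The pairs therefore have equal total value under every reward, so no reward prefers both members of the first pair to both members of the second. We ask how far beyond two such explanations can be forced to go. Our answer has three parts.

**1. From Tasks to Trades.** In an environment that cycles through $n$ states, the tasks of [1] become classical objects. A set of acceptable policies is a Boolean function, and reward expresses it exactly when it is a threshold function. An ordering of policies is an ordering of the subsets of an $n$-element set, and reward expresses it exactly when it is additive. In both cases, every inexpressible task admits a longer version of the XOR argument, called a trade [4, 6, 14, 18, 19]. Let $f(n)$ be the least length that suffices for all Boolean functions of $n$ variables. The best bounds we know of place $f(n)$ between roughly $n/2$ and $n^{n/2}2^{O(n)}$ [11, 13]. They leave open even whether $f$ is linear.

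**2. Controlling Ties.** As in the *entailment* examples of [1], a reward that ties some policies is forced to tie others. We construct a set of policies that entails nothing outside itself, yet satisfies a single linear dependency with enormous coefficients. Some reward ties exactly this set. Breaking the tie along the dependency gives a task whose only trades are enormous.

**3. Main Results.** We show that $f(n)=n^{(1/2+o(1))n}$ (Theorem 4.1). Equivalently, a non-threshold function with no trade of length at most $k$ needs only $(2+o(1))\log k/\log\log k$ variables, and this is optimal (Corollary 4.2). We prove the same growth rate for comparative probability orders (Theorem 4.3), constant-sum games (Proposition 4.8), and rough weightedness (Proposition 4.9).

## 2 Background

A controlled Markov process (CMP) is a Markov decision process without its reward. A Markov reward $R(s,a)$ gives each deterministic policy a start-state value, which is the inner product of $R$ with the policy's discounted visitation vector. Abel et al. [1] use this linearity both to exhibit inexpressible tasks and to design rewards by linear programming.

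We identify subsets of $\{1,\dots,n\}$ with vectors in $\{0,1\}^n$. A vector or matrix is *ternary* if its entries lie in $\{-1,0,1\}$. Logarithms are to base 2. Beyond standard linear algebra, our lower bounds rely on the following result.

**Theorem 2.1 (Alon and Vũ [2]).** *There is a constant $C$ such that, for every $q$, some invertible $q\times q$ matrix with entries in $\{0,1\}$ has an inverse with an entry of absolute value at least $q^{q/2}2^{-Cq}$.*

### 2.1 Other Perspectives on Trades

**Threshold Logic.** A function with no trade of length at most $k$ is called $k$-asummable. Chow [4] and Elgot [6] characterized threshold functions as those that are $k$-asummable for every $k$. No fixed $k$ suffices; see Muroga [16]. Håstad [12] and Alon and Vũ [2] settled the companion question of how large the integer *weights* of a threshold function must be.

**Weighted Voting.** A *simple game* is a nonconstant monotone Boolean function, whose true points are its winning coalitions. It is *weighted* if it is a threshold function. Taylor and Zwicker [19, 20] bounded the necessary trade length between about $\sqrt n$ and $2^{2^n}$. Gvozdeva and Slinko [11] raised the lower bound to about $n/2$ and reduced the upper bound to $(n+1)n^{n/2}$. Kawana and Matsui [13] improved the upper bound by a further exponential factor.

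**Comparative Probability.** Kraft, Pratt and Seidenberg [14] and Scott [18] characterized the orders that agree with a probability measure by cancellation axioms, which forbid trades. Fishburn [8, 9] and Conder and Slinko [5] studied how many *distinct* comparisons a violation needs, a number that is at most $n+1$. We count repetitions, as Scott's axiom does. For that count we know of no earlier superlinear lower bound.

**Expressivity of Reward.** Work following [1] gives axioms for Markov reward [3] and separation conditions for vector-valued reward [15]. It does not address the length of the obstructions.

**Borrowed Techniques.** Starting from a weighted rule and altering its ties is an old device [9, 10, 14, 20]. Chaining ill-conditioned matrices so that their gains multiply appears in [2]. Lemma 4.6 is a coin-weighing argument in the manner of Erdős and Rényi [7]. Odlyzko [17] studied subspaces that contain no unexpected sign vectors. The new ingredient here is a small set of *shared tags*, which removes every unwanted tie while preserving a long dependency.

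## 3 An Account of Inexpressibility: Trades and Entailment

Following [1], suppose that a designer, Alice, has a task in mind and seeks a reward that conveys it. If there is none, we want to show her why.

Let $E_n$ be the CMP with states $s_0,\dots,s_{n-1}$, actions $0$ and $1$, and discount $\gamma\in(0,1)$. Both actions move $s_j$ to $s_{j+1 \bmod n}$. A policy is a vector $x\in\{0,1\}^n$, and

$$V^x(s_0)=\frac{1}{1-\gamma^n}\sum_{j=0}^{n-1}\gamma^jR(s_j,x_j).$$

As $R$ varies, these value functions range over exactly the affine functions of $x$.

### 3.1 Tasks and Their Trades

**(SOAP) Sets of Acceptable Policies.** We use the "range" criterion of [1], under which every acceptable policy must beat every unacceptable one.

**Definition 3.1.** A SOAP $G\subseteq\{0,1\}^n$ is *realizable* if some $w$ satisfies $w\cdot x>w\cdot y$ for all $x\in G$ and $y\notin G$. A *trade of length $k\ge1$* consists of $x_1,\dots,x_k\in G$ and $y_1,\dots,y_k\notin G$, with repetitions allowed, such that $\sum x_j=\sum y_j$.

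The XOR task $G=\{01,10\}$ has the trade $01+10=00+11$.

**(PO) Policy Orders.** We consider strict total orders. Policies of $E_n$ correspond to trajectories of length $n$, so this case also covers trajectory orders.

**Definition 3.2.** A strict total order $\succ$ on $\{0,1\}^n$ is *realizable* if some $w$ satisfies $w\cdot x>w\cdot y$ whenever $x\succ y$. A *trade of length $k\geq 1$* consists of comparisons $x_j\succ y_j$ for $j=1,\dots,k$, with repetitions allowed, such that $\sum x_j=\sum y_j$. The order is a *comparative probability order* if $x\succ0$ for all $x\ne0$, and whether $x\succ y$ holds depends only on $x-y$.

The next fact is classical [11, 14, 16]. Appendix B contains its proof and all the others.

**Proposition 3.3.** *A SOAP or an order is unrealizable if and only if it has a trade. In that case it has a trade of length at most $(n+2)(n+1)^{(n+1)/2}$.*

Thus $f(n)$ is the maximum, over unrealizable SOAPs, of the length of the shortest trade. Define $p(n)$ in the same way for unrealizable comparative probability orders.

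| Task in $E_n$ | Classical object | Earlier lower bound | This paper |
|---|---|---|---|
| SOAP | Boolean function, simple game | linear | $n^{(1/2+o(1))n}$ |
| PO | comparative probability order | linear | $n^{(1/2+o(1))n}$ |

*Table 1: The worst-case length of the shortest trade.*

### 3.2 Closed Sets

A set $X$ of policies *entails* a policy $y$ if every reward that gives all of $X$ one value also gives $y$ that value. In $E_n$, this says that $y$ lies in the affine hull of $X$. For example, three corners of a square entail the fourth, which is the argument behind Proposition 3.1 of [1].

**Definition 3.4.** A set $X\subseteq\{0,1\}^n$ is a *closed set of policies* if it entails no policy outside $X$. A set $X$ of nonzero ternary vectors, no two of them opposite, is a *closed set of comparisons* if every nonzero ternary vector in its span belongs to $X\cup-X$.

**Definition 3.5.** A *dependency* of $X$ is a nonzero integer vector $z$ with $\sum_{v\in X}z_vv=0$. For policies we also require $\sum z_v=0$. The set $X$ has *height at least $L$* if it has a dependency and every dependency has an entry of absolute value at least $L$.

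**Proposition 3.6.** *Let $n\ge2$ and $L>n+1$.*

*(a) If some closed set of policies in dimension $n$ has height at least $L$, then some non-weighted simple game on $n$ players has no trade shorter than $L$.*

*(b) If some closed set of comparisons in dimension $n$ has height at least $L$, then some unrealizable comparative probability order on $n$ atoms has no trade shorter than $L$.*

**Recap.** A lower bound requires a set that is (1) dependent, (2) free of small dependencies, and (3) closed under entailment. Theorem 2.1 supplies the first two properties. Our work is to obtain the third with only $o(n)$ additional coordinates.

## 4 Analysis: The Length of Trades

### 4.1 Long Trades for SOAPs and POs

Our first result shows that the classical upper bound has the correct exponent.

**Theorem 4.1.** *We have*

$$\tfrac12n\log n-O(n\log\log n)\ \le\ \log f(n)\ \le\ \tfrac12n\log n+O(\log n).$$

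*The lower bound is attained by simple games.*

The constructions of [20] and [11] need about $k^2$ and $2k$ players, respectively, to avoid all trades of length at most $k$. Exponentially fewer suffice.

**Corollary 4.2.** *The least number of variables of a $k$-asummable function that is not a threshold function is $(2+o(1))\log k/\log\log k$.*

A comparative probability order must rank all pairs of sets consistently, which leaves less freedom. The growth rate is nevertheless the same.

**Theorem 4.3.** *We have*

$$\tfrac12n\log n-O\big(n\sqrt{\log n}\big)\ \le\ \log p(n)\ \le\ \tfrac12n\log n+O(\log n).$$

### 4.2 Constructions: From Amplifiers to Closed Sets

Both theorems use the same building block.

**Definition 4.4.** An *amplifier of width $m$ and gain $K>2$* is a matrix $A\in\{0,1\}^{(m-1)\times m}$ with distinct nonzero columns $a_1,\dots,a_m$, whose kernel is spanned by a vector $c$ with

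$$c_1=c_2=c_3=1,\qquad c_4=c_5=c_6=\kappa,\qquad|\kappa|=K.$$

Theorem 2.1 gives amplifiers with $\log K\ge\frac12m\log m-O(m)$ (Lemma B.1). We join $B$ copies of one amplifier, called blocks, as follows.

> **Construction 1.**
>
> **Input:** An amplifier $A$ of width $m$; a ternary $r\times B$ matrix $\Gamma$ with $r<B$; a ternary $m'\times m$ matrix $\Theta$ whose rows include those of the identity.
>
> 1. Put $\ell=B-\operatorname{rank}\Gamma$. Number the blocks so that columns $\ell+1,\dots,B$ of $\Gamma$ form a basis of its column space.
> 2. Define a linear map $M$ on matrices $\Lambda\in\mathbb R^{B\times m}$, with three kinds of output coordinates.
>    - *Private coordinates:* the entries of $\Lambda A^\top$.
>    - *Tags:* the entries of $\Gamma\Lambda\Theta^\top$.
>    - *Links:* for each $1\le b<\ell$, the two numbers
>    $$\Lambda_{b,4}+\Lambda_{b+1,1}\qquad\text{and}\qquad\sum_{i=4}^6\Lambda_{b,i}+\sum_{i=1}^3\Lambda_{b+1,i}.$$
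>
> **Output:** The set $X$ of all vectors $v_{b,i}=M(e_be_i^\top)$, for $b\le B$ and $i\le m$.

The number of coordinates is at most

$$B(m+1)+rm'. \tag{1}$$

The vectors $v_{b,i}$ are ternary, and they are policies when $\Gamma$ and $\Theta$ have entries in $\{0,1\}$. The private part of $v_{b,i}$ is $e_ba_i^\top$, so no two of them are equal or opposite.

In a dependency, the private coordinates force each block to carry a multiple of $c$. The links force these multiples to grow by a factor of $K$ per block. The last few blocks cancel the tags.

**Lemma 4.5.** *In Construction 1:*

*(a) The kernel of $M$ contains a nonzero integer matrix, and every such matrix has an entry of absolute value at least $K^{B-r}$.*

*(b) If $M(\Lambda)$ is ternary and $\Lambda A^\top=\varepsilon e_ba_i^\top$ with $\varepsilon\in\{-1,0,1\}$, then $M(\Lambda)=\varepsilon v_{b,i}$.*

By part (b), closedness follows once the tags determine the private coordinates. All blocks carry multiples of the same vector $c$, so they can share their tags. This is why the tags cost so little.

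For policies we use *binary tags*. Let $B=2^d>2d$, and label the blocks by the strings in $\{0,1\}^d$. For each position $h$ and bit $\beta$, let $\Gamma$ have a row $(h,\beta)$ indicating the blocks whose label has bit $\beta$ at position $h$. Thus $r=2d$. Let $\Theta=I$.

For comparisons, entries of opposite sign can cancel, so we need stronger tags. Call a matrix with entries $\pm1$ *isolating* if it maps every ternary vector with at least two nonzero entries to a vector that is not ternary.

**Lemma 4.6.** *For every sufficiently large $B$, there is an isolating matrix with $B$ columns and $\lceil8B/\log B\rceil$ rows.*

For *isolating tags*, let $\Gamma$ be isolating, and let $\Theta$ be the identity stacked on an isolating matrix with $m$ columns.

**Lemma 4.7.** *With binary tags, $X$ is a closed set of policies. With isolating tags, $X$ is a closed set of comparisons. In both cases $X$ has height at least $K^{B-r}$.*

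We choose $B\to\infty$ with $B=n^{o(1)}$, and $m\sim n/B$. Then $r=o(B)$, and $K^{B-r}\ge n^{(1/2-o(1))n}$.

### 4.3 Other Aspects of Trades

A simple game is *constant-sum* if exactly one of each coalition and its complement wins. This symmetry does not shorten trades.

**Proposition 4.8.** *The lower bound of Theorem 4.1 is attained by constant-sum simple games.*

Alice might also tolerate ties between acceptable and unacceptable policies. A simple game is *roughly weighted* if there are nonnegative weights and a quota, not all zero, such that winners weigh at least the quota and losers weigh at most the quota. A trade is *potent* if its winners include the full coalition and its losers include the empty one.

Gvozdeva and Slinko [11] prove that a simple game is roughly weighted if and only if it has no potent trade. Let $g(n)$ be the maximum length of a shortest potent trade over $n$-player games that are not roughly weighted. They give a linear lower bound on $g(n)$ and prove $g(n)\le n^{n/2}2^{O(n)}$. Here a single XOR-like gadget, combined with Theorem 2.1, is enough.

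**Proposition 4.9.** *We have $\log g(n)=\frac12n\log n\pm O(n)$.*

## 5 A Worked Example

An exponential lower bound does not need Theorem 2.1. Let the six rows of $A$ indicate the sets

$$\{1,7\},\ \{2,7\},\ \{3,7\},\ \{1,2,3,4\},\ \{1,2,3,5\},\ \{1,2,3,6\}.$$

Its columns are distinct and nonzero, and its kernel is spanned by $(1,1,1,-3,-3,-3,-1)$. It is therefore an amplifier of width 7 and gain 3.

Use binary tags with $d=7$, so that $B=128$ and $r=14$. By (1), the resulting non-weighted simple game has at most 1122 players. It agrees with a weighted rule except on some of the 896 coalitions that meet the quota exactly. Every one of its trades has length at least $3^{114}>10^{54}$. The earlier lower bound for this many players is about 560.

## 6 Conclusion

The XOR argument explains every inexpressible task in $E_n$ once longer lists are allowed. We have shown that these lists may need $n^{(1/2+o(1))n}$ entries, which matches the determinant bound in its exponent. The same holds for simple games and for comparative probability orders.

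The second-order terms remain open. In particular, we do not know whether $f(n)$ and $p(n)$ are at least $n^{n/2}2^{-O(n)}$, as $g(n)$ is.

## A Anticipated Questions

*(Q1) Why does Theorem 4.1 not follow directly from the known results on large weights?*

A: Those results give a few cube points whose dependency is large. A Boolean function must also label all the other points, and the affine hull of the chosen points may be the whole space. The remaining points can then take part in short trades. Closedness excludes this.

*(Q2) Is there a conflict with the polynomial-time reward design of [1]?*

A: No. The trade given by Proposition 3.3 uses at most $n+2$ distinct policies of a SOAP, with multiplicities of $O(n\log n)$ bits. A linear program handles such numbers easily. Our bounds concern axioms and tests that list policies one at a time.

*(Q3) Does Theorem 4.3 determine the function studied by Fishburn?*

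A: No. That function counts distinct comparisons, and we make no claim about it.

## B Proofs

### B.1 Trades and Closed Sets

**Proof of Proposition 3.3.** Summing the strict inequalities along a trade gives $0>0$. Hence a realizable task has no trade.

For the converse, associate with a SOAP the vectors $(x,1)$ for $x\in G$ and $-(y,1)$ for $y\notin G$. Associate with an order the vectors $x-y$ for $x\succ y$. These are nonzero ternary vectors in dimension $D\le n+1$.

If the task is unrealizable, no linear functional is positive on all of them. By Gordan's theorem, some nontrivial nonnegative combination vanishes. Choose one of minimal support. The vectors in its support have only one linear relation up to scale, since subtracting a suitable multiple of a second relation would shrink the support. There are therefore at most $D+1$ of them.

By Cramer's rule, the coefficients can be taken to be absolute values of minors of order at most $D$. Hadamard's inequality bounds each by $D^{D/2}$. Using these integers as multiplicities gives a trade of the stated length. For a SOAP, the last coordinate ensures that the two lists are equally long. ∎

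**Proof of Proposition 3.6(a).**

*First, we design a reward that ties exactly $X$.* Fix $v_0\in X$, and let $W$ be the span of $X-v_0$. For each policy $y\notin X$, closedness gives $y-v_0\notin W$. The vectors of $W^\perp$ orthogonal to $y-v_0$ thus form a proper subspace of $W^\perp$. Choose $w\in W^\perp$ outside these finitely many subspaces, and put $\theta=w\cdot v_0$. A policy $x$ then satisfies $w\cdot x=\theta$ if and only if $x\in X$.

*Second, we break the tie.* Fix a dependency $z$ and let

$$G=\{x:w\cdot x>\theta\}\ \cup\ \{v\in X:z_v>0\}.$$

The positive and negative parts of $z$ form a trade, so $G$ is unrealizable.

*Third, every trade is long.* In any trade, $w\cdot x_j\ge\theta\ge w\cdot y_j$ for all $j$. The two sums agree, so all these inequalities are equalities, and every policy in the trade lies in $X$. No policy appears on both sides. The signed multiplicities therefore form a dependency, and one of them is at least $L$ in absolute value.

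*Finally, we make $G$ monotone.* Suppose that membership in $G$ is neither nondecreasing nor nonincreasing in some coordinate. Writing that coordinate last, there are $x,y$ with $(x,1),(y,0)\in G$ and $(x,0),(y,1)\notin G$. This is a trade of length $2<L$, which is impossible. So we can exchange $0$ and $1$ in suitable coordinates to make $G$ monotone. These exchanges preserve trades. Since $G$ has a trade, it is nonconstant, and hence is a simple game. ∎

**Proof of Proposition 3.6(b).** Replace vectors of $X$ by their negatives as needed, so that $X$ has a nonnegative dependency $z$. As in part (a), choose $w$ orthogonal to $X$ and to no ternary vector outside the span of $X$. Let

$$P=\{u\text{ ternary}:w\cdot u>0\}\ \cup\ X.$$

By closedness, $P$ contains exactly one of $u$ and $-u$ for each nonzero ternary $u$. Negating coordinates throughout as needed, we may assume that every unit vector $e_j$ lies in $P$.

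If a nonempty list from $P$ sums to zero, taking the inner product with $w$ shows that all its terms lie in $X$. Its multiplicities form a dependency, so it has at least $L$ terms.

Define $x\succ y$ when $x-y\in P$. Any two distinct policies are compared in exactly one direction. A cycle of length three would give a zero-sum list with $3<L$ terms, so $\succ$ is transitive. If $0\succ x$, then $-x$ and the unit vectors in the support of $x$ would give a zero-sum list with at most $n+1<L$ terms. Hence $\succ$ is a comparative probability order.

Its trades are zero-sum lists from $P$, so they have length at least $L$. Every ternary vector is a difference of two policies, so $z$ provides a trade. The order is therefore unrealizable. ∎

### B.2 The Construction

**Lemma B.1.** *For every sufficiently large $m$, there is an amplifier of width $m$ with $\log K\ge\frac12m\log m-O(m)$.*

**Proof.** Take $A_0$ of order $q=m-7$ from Theorem 2.1, and let $K=|(A_0^{-1})_{ij}|$ be the large entry. The kernel of $[A_0\mid e_j]$ is spanned by $c=(A_0^{-1}e_j,-1)$. In particular, $|c_i|=K$ and $c_{q+1}=-1$.

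Add six columns that are zero in the existing rows. For each new column, add a row with a 1 in that column and a 1 in one old column. Use old column $q+1$ for three of these rows, and old column $i$ for the other three.

The kernel remains one-dimensional, and its six new entries are $1,1,1,-c_i,-c_i,-c_i$. The first $q$ columns are distinct and nonzero because $A_0$ is invertible. Column $q+1$ differs from them in the new rows. The new columns are distinct unit vectors and are the only columns that vanish on the old rows. Moving the six new columns to the front gives the amplifier. ∎

**Proof of Lemma 4.5.** The private coordinates of $M(\Lambda)$ vanish if and only if $\Lambda=tc^\top$ for some $t\in\mathbb R^B$. For such a matrix,

$$\text{the tags are }(\Gamma t)(\Theta c)^\top,\quad\text{and the links are }\delta_b\text{ and }3\delta_b,\quad\text{where }\delta_b=\kappa t_b+t_{b+1}. \tag{2}$$

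The vector $\Theta c$ has both $1$ and $\kappa$ among its entries.

(a) By (2), the kernel of $M$ consists of the matrices $tc^\top$ with $\Gamma t=0$ and $t_{b+1}=-\kappa t_b$ for $b<\ell$. Any choice of $t_1$ determines $t_2,\dots,t_\ell$. The equation $\Gamma t=0$ then has exactly one solution for the remaining entries, because their columns form a basis of the column space.

The kernel is thus a line, and $t_1\ne0$ at each of its nonzero points. Since $M$ has integer coefficients, this line contains a nonzero integer matrix. For any such matrix, $t_1=\Lambda_{1,1}$ is a nonzero integer, and

$$|\Lambda_{\ell,4}|=K|t_\ell|=K^\ell|t_1|\ge K^{B-r}.$$

(b) The matrix $\Lambda-\varepsilon e_be_i^\top$ has zero private coordinates, so it equals $tc^\top$ for some $t$. Then $M(tc^\top)=M(\Lambda)-\varepsilon v_{b,i}$ is a difference of two ternary vectors. Its entries are integers of absolute value at most 2.

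By (2), each $\delta_{b'}$ is an integer with $|3\delta_{b'}|\le2$, so it is zero. Likewise, each entry $\tau$ of $\Gamma t$ is an integer with $K|\tau|\le2$, so it is zero. Hence $M(tc^\top)=0$. ∎

**Proof of Lemma 4.6.** A sum of $j$ independent uniform signs lies in $\{-1,0,1\}$ with probability $\binom{2i}{i}4^{-i}$ if $j=2i$, and with twice that probability if $j=2i-1$. The quantity $\binom{2i}{i}4^{-i}$ decreases in $i$ and is at most $1/\sqrt{2i}$. So for $j\ge2$ the probability is at most $\min(3/4,\,2/\sqrt j)$.

Choose $r=\lceil8B/\log B\rceil$ independent rows of uniform signs. Separate the ternary vectors with at most $\sqrt B$ nonzero entries from the rest. The probability that the matrix is not isolating is at most

$$(2B+1)^{\sqrt B}(3/4)^r+3^B\big(2B^{-1/4}\big)^r.$$

The first term tends to zero because $\sqrt B\log B=o(r)$. The second is at most $2^r(3/4)^B$, which tends to zero because $r=o(B)$. ∎

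**Proof of Lemma 4.7.**

*Binary tags.* A policy in the affine hull of $X$ has the form $M(\Lambda)$, where the entries of $\Lambda$ sum to 1. Write $\lambda_b\in\mathbb R^m$ for row $b$ of $\Lambda$.

Fix a position $h$. The $2m$ tags in rows $(h,0)$ and $(h,1)$ lie in $\{0,1\}$. Their sum is the sum of all entries of $\Lambda$, so exactly one of them is 1. Say it lies in row $(h,\beta_h)$ and column $i_h$. Let $b^*$ be the block labelled $(\beta_1,\dots,\beta_d)$.

Take any block $b\ne b^*$. For some $h$, it belongs to the set $S$ of blocks indicated by row $(h,1-\beta_h)$. That row of tags is zero, so $\sum_{b'\in S}\lambda_{b'}=0$, and therefore $\sum_{b'\in S}A\lambda_{b'}=0$. Each $A\lambda_{b'}$ consists of private coordinates of a policy, so it is nonnegative. Hence $A\lambda_b=0$.

The tags in row $(1,\beta_1)$ say that the $\lambda_b$ in that row's set sum to $e_{i_1}$. Applying $A$ gives $A\lambda_{b^*}=a_{i_1}$. Thus $\Lambda A^\top=e_{b^*}a_{i_1}^\top$, and Lemma 4.5(b) gives $M(\Lambda)\in X$.

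*Isolating tags.* Suppose $M(\Lambda)$ is ternary, and put $Y=\Lambda A^\top$. Each row $u$ of $\Gamma\Lambda$ has $\Theta u$ ternary. The identity rows of $\Theta$ show that $u$ is ternary, and the isolating rows then show that $u$ is $0$ or $\pm e_i$ for some $i$. Hence every row of $\Gamma Y$ is $0$ or $\pm a_i^\top$ for some $i$.

In particular, both $Y$ and $\Gamma Y$ are ternary. Since $\Gamma$ is isolating, every column $y_j$ of $Y$ is zero or a signed unit vector. If $Y=0$, Lemma 4.5(b) gives $M(\Lambda)=0$.

Otherwise, let $J=\{j:y_j\ne0\}$. As $\Gamma$ has no zero entries, every row of $\Gamma Y$ has support exactly $J$. So the indicator vector of $J$ is some column $a_i$, and every row of $\Gamma Y$ is $\pm a_i^\top$. It follows that $\Gamma y_j=\Gamma y_{j'}$ for all $j,j'\in J$.

This forces $y_j=y_{j'}$. If the two had different supports, their difference would contradict isolation. If they were opposite, we would have $\Gamma y_j=0$, which is impossible. Hence $Y=\pm e_ba_i^\top$ for some $b$, and Lemma 4.5(b) gives $M(\Lambda)=\pm v_{b,i}$.

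*Height.* Every dependency of $X$ is a nonzero integer matrix in the kernel of $M$. The converse also holds. For binary tags, this is because the vanishing of the tags in rows $(1,0)$ and $(1,1)$ forces the entries to sum to zero. Lemma 4.5(a) now gives the height. ∎

### B.3 The Main Results

Appending zero coordinates to $X$ preserves both closedness and height. It therefore suffices to use at most $n$ coordinates. The upper bounds in both theorems follow from Proposition 3.3.

**Proof of Theorem 4.1.** For large $n$, use binary tags and the amplifier of Lemma B.1, with

$$d=\lceil\log\log n\rceil,\qquad B=2^d,\qquad r=2d,\qquad m=\left\lfloor\frac{n}{B+r}\right\rfloor-1.$$

By (1), there are at most $(B+r)(m+1)\le n$ coordinates. Moreover,

$$(B-r)m\ \ge\ n\Big(1-\frac{2r}{B}\Big)-2B\ =\ n-O\Big(\frac{n\log\log n}{\log n}\Big),$$

and $\log m=\log n-O(\log\log n)$. Therefore

$$\log K^{B-r}\ \ge\ (B-r)m\big(\tfrac12\log m-O(1)\big)\ \ge\ \tfrac12n\log n-O(n\log\log n).$$

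Lemma 4.7 and Proposition 3.6(a) give the required simple game. ∎

**Proof of Corollary 4.2.** Such a function on $n$ variables exists if and only if $f(n)>k$. If $n\sim\alpha\log k/\log\log k$ for a constant $\alpha>0$, then $\frac12n\log n=(\alpha/2+o(1))\log k$. For $\alpha>2$ and large $k$, Theorem 4.1 gives $f(n)>k$. For $\alpha<2$ and large $k$, the bound of Proposition 3.3 is below $k$ at this $n$ and at every smaller one. ∎

**Proof of Theorem 4.3.** For large $n$, use isolating tags and the amplifier of Lemma B.1, with

$$B=\big\lceil2^{\sqrt{\log n}}\big\rceil,\qquad r=\lceil8B/\log B\rceil,\qquad m=\left\lfloor\frac{n}{B+2r}\right\rfloor-1.$$

Lemma 4.6 supplies $\Gamma$, and supplies $\Theta$ with $m'\le2m$. By (1), there are at most $(B+2r)(m+1)\le n$ coordinates. Now

$$(B-r)m\ \ge\ n\Big(1-\frac{3r}{B}\Big)-2B\ =\ n-O\Big(\frac{n}{\sqrt{\log n}}\Big),$$

and $\log m=\log n-O(\sqrt{\log n})$. Hence $\log K^{B-r}\ge\frac12n\log n-O(n\sqrt{\log n})$. Lemma 4.7 and Proposition 3.6(b) give the required order. ∎

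**Proof of Propos 4.8.** Take the game $G$ of Theorem 4.1 on $n-1$ players, and let

$$G'=\{(x,1):x\in G\}\ \cup\ \{(\mathbf 1-y,0):y\notin G\}.$$

This set contains exactly one of each coalition and its complement. It inherits the trades of $G$, so it is unrealizable.

Given a trade of length $k$ in $G'$, complement its $k$ losers. This gives $2k$ members of $G'$ with sum $k\mathbf 1$. The last coordinate shows that $k$ of them have the form $(x_j,1)$ and $k$ have the form $(\mathbf 1-y_j,0)$. The other coordinates give $\sum x_j=\sum y_j$, which is a trade of length $k$ in $G$.

So $G'$ has no shorter trades than $G$. The last step in the proof of Proposition 3.6(a) makes $G'$ monotone, and it preserves complementary pairs. ∎

**Proof of Proposition 4.9.** The upper bound is from [11]. For the lower bound, let $n$ be large and take $A_0$ of order $n-4$ from Theorem 2.1. Let $K>1$ be the absolute value of the large entry of $A_0^{-1}$, and let $\varphi$ be the linear functional given by the row containing it.

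On the origin and the columns of $A_0$, the function $\varphi$ takes values in $\{0,1\}$. Hence

$$S=\{x\in\{0,1\}^{n-4}:0\le\varphi(x)\le1\}$$

affinely spans $\mathbb R^{n-4}$. After exchanging $0$ and $1$ in suitable coordinates, $\varphi$ is an affine function with nonnegative coefficients, and $\varphi(\mathbf 1)-\varphi(0)\ge K$.

Add four players $U=\{\mathsf a,\mathsf b,\mathsf c,\mathsf d\}$. For $u\subseteq U$, declare $(x,u)$ winning if $\varphi(x)>1$, or if $x\in S$ and $u$ contains $\{\mathsf a,\mathsf b\}$ or $\{\mathsf c,\mathsf d\}$. This is a simple game.

*The game is not roughly weighted.* Suppose it has rough weights $\omega$ and quota $\theta$. For each $x\in S$, the winners $(x,\mathsf{ab})$ and $(x,\mathsf{cd})$ trade with the losers $(x,\mathsf{ac})$ and $(x,\mathsf{bd})$. This entails

$$\omega(x)+\tfrac12\omega(U)=\theta.$$

Since $S$ affinely spans, $\omega$ vanishes outside $U$, and $\theta=\omega(U)/2$.

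Since $K>1$, some $x$ lies outside $S$. If $\varphi(x)>1$, then $(x,\varnothing)$ wins and $\theta\le0$. If $\varphi(x)<0$, then $(x,U)$ loses and $\omega(U)\le\theta$. In either case all weights and the quota are zero, a contradiction.

*Every potent trade is long.* Winners have $\varphi\ge0$, and losers have $\varphi\le1$. Summing $\varphi$ over both sides of a potent trade of length $k$ gives $\varphi(\mathbf 1)\le\varphi(0)+k-1$. Therefore $k>K\ge n^{n/2}2^{-O(n)}$. ∎
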